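# Functional Linear Regression with Error Contamination: The Price of ψ-Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a functional predictor is contaminated by white noise of unknown covariance, neighbouring curves can serve as instruments. Chen, Guo and Qiao (2022) analysed this method under a ψ-mixing condition. Their rate is slower than the rate $n^{-(2\tau-1)/(2\tau+a)}$ for uncontaminated data, where covariance eigenvalues decay as $j^{-a}$ and slope coefficients as $j^{-\tau}$. We determine how much of the loss can be recovered. For *every* predictor process that satisfies their mixing condition, and whose past and future are not perfectly correlated, no estimator converges uniformly faster than $n^{-(2\tau-1)/(2\tau+a+1)}$. This holds even if the law of the observed predictor is known and the contamination has rank one and an arbitrarily small fixed relative size. We construct ψ-mixing processes that attain the bound up to a slowly varying factor, and characterize the possible monotone factors by an integral test. For sufficiently smooth slopes, the original estimator attains these rates, while for a suitable φ-mixing process it attains the uncontaminated rate.

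*Some key words*: Autocovariance; Canonical correlation; Errors-in-predictors; Minimax lower bound; Mixing; Phase transition.

## 1 Introduction

The accuracy of functional linear regression is governed by the decay $j^{-a}$ of the covariance eigenvalues and the decay $j^{-\tau}$ of the slope coefficients. For independent, exactly observed curves, Hall and Horowitz (2007) obtained the minimax rate $n^{-(2\tau-1)/(2\tau+a)}$ in squared $L_2$ error. Chen, Guo and Qiao (2022), henceforth CGQ, studied the contaminated model
$$Y_t=\langle X_t,\beta\rangle+\varepsilon_t,\qquad W_t=X_t+e_t,\tag{1}$$
in which only $(W_t,Y_t)_{t=1}^n$ is observed and $e_t$ is functional white noise. Building on Bathia et al. (2010), they removed the noise by an autocovariance-based generalized method of moments (AGMM). They obtained the rate $n^{-(2\tau-1)/(2\tau+2\alpha)}$, where $\alpha$ describes the spectrum of a sum of squared autocovariance operators. They noted the gap to the Hall–Horowitz rate and left optimality open.

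Related estimators and tests have been developed by Florens and Van Bellegem (2015), Seong and Seo (2021), Chang et al. (2024) and Seo (2026). The closest lower bound is that of Johannes (2016), who obtained minimax rates for independent observations with an external functional instrument and jointly second-order stationary curves. See also Meza and Singh (2025) for noisy vector-valued instruments. These bounds take the strength of the instrument as given. In (1) the instrument is the predictor itself, so a mixing condition also limits that strength.

In this paper we ask how well one can do when the serial dependence is as favourable as the condition of CGQ allows. There are three main findings. First, every process satisfying that condition, with past and future not perfectly correlated, loses at least one degree of ill-posedness: $a$ becomes $a+1$. No alignment of covariances and autocovariances is needed. Second, one degree is the exact price. We identify the best possible risk up to constants under geometric mixing, including two phase transitions in the contamination level. Third, the loss can disappear under the weaker φ-mixing condition. Thus ψ-mixing, which CGQ adopted as a technical convenience, changes the best attainable exponent.

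Two ideas come from elsewhere. A square-integrable density ratio has square-summable canonical correlations (Lancaster, 1958), a familiar source of ill-posedness in nonparametric instrumental regression (Darolles et al., 2011). Bounded likelihood ratios also cost a factor of the dimension under local differential privacy (Duchi et al., 2018), and our extremal process adapts the privacy device of reporting one randomly chosen coordinate. The main work here is to construct nearly indistinguishable versions of (1) for an arbitrary given process $W$, keeping the noise exactly white and the observations jointly mixing.

Section 2 describes the model classes and the constructions. Section 3 gives the lower bound and its sharpness. Section 4 treats a fixed predictor process and AGMM. Proofs are in the Appendices.

## 2 Methodology

### 2.1 Model setup

Let $W=(W_t)_{t\in\mathbb Z}$ be a centered, strictly stationary, square-integrable process in $L_2(\mathcal U)$. Its covariance operator $C$ has rank $d\le\infty$ and eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Fix $\tau>1/2$ and *any* orthonormal basis $(\varphi_j)$ of the closed range of $C$, and put $\sigma^2=\langle\varphi_1,C\varphi_1\rangle>0$.

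A *model for $W$ at level* $\eta\in(0,1/2]$ is a centered, square-integrable, jointly strictly stationary version of (1) such that:

* $X+e$ has the law of $W$;
* $e$ is serially uncorrelated, and uncorrelated with $X$ at all lags;
* the $\varepsilon_t$ are i.i.d. with variance one, independent of $(X,e)$;
* the covariance $C_e$ of $e_t$ and the slope satisfy
$$C_e\preceq\eta C,\qquad \beta=\sum_jb_j\varphi_j,\quad |b_j|\le j^{-\tau}.\tag{2}$$

The covariance of $X_t$ lies between $C/2$ and $C$, so its eigenvalues are comparable to $\lambda_j$. The slope condition of CGQ corresponds to one choice of the basis.

For events $E_1$ determined by times $t\le0$ and $E_2$ determined by times $t\ge l$, both of positive probability, let
$$\psi(l)=\sup\Big|\frac{P(E_2\mid E_1)}{P(E_2)}-1\Big|,\qquad \phi(l)=\sup|P(E_2\mid E_1)-P(E_2)|.$$
Without a subscript these coefficients refer to $W$. Let $\mathcal P(W,\eta)$ be the class of models at level $\eta$ with
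$$\sum_{l\ge1}\psi_{W,Y}(l)\le A,\qquad E(Y_0^2\mid W_0)\le A(1+\|W_0\|^2),\tag{3}$$
where $A$ is a constant. This restriction prevents a lower bound from exploiting poor mixing of the response. For Gaussian $W$, let $\mathcal G(W,\eta)$ be the class of jointly Gaussian models at level $\eta$. In these, $e$ is i.i.d. and independent of $X$.

Infima over $\widehat\beta$ include estimators that know $\eta$, the basis and the law of $W$.

### 2.2 Main idea

Let $\mathcal H$ be the space of centered square-integrable functions of $W_0$, with inner product $(\cdot,\cdot)$. When working with $\mathcal G$, take instead the closure of the linear functionals. We complexify $\mathcal H$ when necessary. Define $S:L_2(\mathcal U)\to\mathcal H$ by $Sf=\langle\cdot,f\rangle$, so that $S^*S=C$. Define operators on $\mathcal H$ by
$$(R_kg,h)=E\{g(W_0)\overline{h(W_k)}\},\qquad F(\omega)=\sum_{k\in\mathbb Z}R_ke^{ik\omega},\qquad B=\sum_{k\ne0}R_k^*R_k.$$
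Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $B$. Its trace $D=\sum_j\mu_j$ is the sum of the squared canonical correlations over all nonzero lags.

Informally, an unknown $C_e$ can conceal a change of slope at lag zero. The other lags supply information of order $n\lambda_j\mu_j$ about the $j$th coefficient, in place of $n\lambda_j$. Lemma 1 gives
$$D\le2\sum_{l\ge1}\psi^2(l),\tag{4}$$
and $\mu_j\le D/j$ then accounts for the extra degree.

### 2.3 A family of ψ-mixing predictors

Let $\lambda_j=j^{-a}$ with $a>1$. Take a positive sequence $\rho=(\rho_j)$ whose $\ell_2$ norm satisfies $\|\rho\|\le1/6$, and put
$$p_j=\frac12\Big(\frac{\rho_j^2}{\|\rho\|^2}+\frac{\lambda_j}{\sum_i\lambda_i}\Big).$$
Let $\pi$ be the law of $z=(J,\varsigma,h_1,h_2,\dots)$, where the components are independent, $P(J=j)=p_j$, and the others are uniform signs. Set $u_j=\varsigma\,p_j^{-1/2}I(J=j)$ and
$$Q(z,z')=\sum_j\rho_j\{h_j(z)u_j(z')+u_j(z)h_j(z')\}.$$
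Let $(z_t)$ be the stationary Markov chain with transition density $1+Q$ relative to $\pi$, and define
$$W_t=\sum_j\lambda_j^{1/2}\xi_{tj}\varphi_j,\qquad \xi_{tj}=\{h_j(z_t)+u_j(z_t)\}/\sqrt2.\tag{5}$$
Lemma 4 shows that this process is well defined and bounded, that $\psi(l)\le(3\|\rho\|)^l$, and that
$$E(\xi_{0i}\xi_{kj})=\rho_j^{|k|}I(i=j).\tag{6}$$
Thus, up to a constant factor, square summability is the only restriction that the mixing condition places on these autocorrelations.

### 2.4 Estimation procedure

Fix $L\ge1$ and put $N=n-L$. Define operators into $L_2(\mathcal U)^L$ by
$$Tf=\big(E\{\langle W_0,f\rangle W_k\}\big)_{k=1}^L,\qquad \widehat Tf=\Big(\frac1N\sum_{t=1}^N\langle W_t,f\rangle W_{t+k}\Big)_{k=1}^L.$$
The operator $K$ of CGQ is $T^*T$, with eigenvalues $\theta_j$. Let $(\widehat\theta_j,\widehat\varphi_j)$ be the eigenpairs of $\widehat T^*\widehat T$, and let $\widehat c=(N^{-1}\sum_{t\le N}Y_tW_{t+k})_{k=1}^L$. Their estimator, without the optional basis smoothing, is
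$$\widehat\beta_{\rm AGMM}=\sum_{j=1}^M\widehat\theta_j^{-1}\langle\widehat\varphi_j,\widehat T^*\widehat c\,\rangle\widehat\varphi_j.$$

## 3 Theoretical properties

We use either the first two of the following conditions or the third.

**Condition 1.** $\Psi=\sum_{l\ge1}l\psi^{1/2}(l)<\infty$ and $E\|W_0\|^4<\infty$.

**Condition 2.** The maximal correlation $\rho_*$ between $\sigma(W_t,t\le0)$ and $\sigma(W_t,t\ge1)$ is less than one.

**Condition 3.** $W$ is Gaussian, $R_k$ is compact for $k\ne0$, $\sum_k\|R_k\|<\infty$, and $F(\omega)\succeq\kappa I$ for all $\omega$ and some $\kappa\in(0,1]$.

Condition 1 consists of the mixing and moment assumptions that CGQ place on $W$. It includes $\psi(1)<\infty$, which our argument needs. Condition 2 holds, for example, if $\psi(1)<1$, because $\rho_*\le\psi(1)$.

Define
$$r_n(\eta,D)=n^{-\frac{2\tau-1}{2\tau+a}}+\min\Big\{\eta^{\frac{2(2\tau-1)}{2\tau+a-1}},\ (nD)^{-\frac{2\tau-1}{2\tau+a+1}}\Big\},$$
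with the convention $1/0=\infty$.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. There are positive constants $c$ and $A_0$, depending only on $\sigma$, $\tau$ and upper bounds for $\Psi$ and $(1-\rho_*)^{-1}$, such that the following hold for $A\ge A_0$.*

*(i) If $3\le d<\infty$ and $\eta$ is fixed, then*
$$\liminf_{n\to\infty}\ n\inf_{\widehat\beta}\sup_{\mathcal P(W,\eta)}E\langle\widehat\beta-\beta,C(\widehat\beta-\beta)\rangle\ge c\,d^2/D.$$

*(ii) If $d=\infty$, then for all $n,M\ge1$,*
$$\inf_{\widehat\beta}\sup_{\mathcal P(W,\eta)}P\Big\{\|\widehat\beta-\beta\|^2\ge c\min\Big(M^{1-2\tau},\frac{\eta^2}{\lambda_M},\frac{M}{n\lambda_M\mu_M}\Big)\Big\}\ge c.$$

*(iii) If $d=\infty$ and $\lambda_j\le\Lambda j^{-a}$ with $a>1$, then, with $c$ depending also on $a$ and $\Lambda$,*
$$\inf_{\widehat\beta}\sup_{\mathcal P(W,\eta)}P\big\{\|\widehat\beta-\beta\|^2\ge c\,r_n(\eta,D)\big\}\ge c.$$

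*The suprema may be restricted to models in which $C_e$ has rank at most one. Under Condition 3 the same statements hold for $\mathcal G(W,\eta)$, with $\kappa$ replacing $(\Psi,\rho_*)$ in the constants and with $D<\infty$ assumed in (i) and (iii).*

**Remarks.** (a) Without contamination, $n$ times the loss of least squares in (i) tends in law to $\chi^2_d$. For bounded $D$, contamination therefore costs a factor of order at least $d$.

(b) Under Condition 3, $\mu_M\to0$. Suppose $d=\infty$, $\lambda_j\lesssim j^{-a}$ and $\eta$ is fixed. Taking $M=\lceil\epsilon n^{1/(2\tau+a)}\rceil$ in (ii), with $\epsilon$ arbitrarily small, shows that compactness alone rules out the Hall–Horowitz rate.

(c) The full loss of one degree applies to every time-reversible Gaussian functional AR(1) process whose operator $\mathcal A$ is Hilbert–Schmidt with $\|\mathcal A\|<1$. Indeed, $R_k=R_1^{|k|}$ with $R_1$ self-adjoint, and $(R_1)_{ij}^2=\mathcal A_{ij}\mathcal A_{ji}$ in principal component coordinates. So $R_1$ is Hilbert–Schmidt. Since $R_1^k\to0$ strongly, $\|R_1\|<1$, which gives Condition 3 and $D<\infty$.

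(d) For non-Gaussian $W$, our noise is uncorrelated with the signal, as CGQ require, but need not be independent of it. Under independence, higher moments can identify a slope (Reiersøl, 1950). We claim no lower bound for that smaller non-Gaussian model.

For the converse, let $\mathcal W$ be the set of processes with $C=\sum_jj^{-a}\varphi_j\otimes\varphi_j$, $a>1$, that satisfy Conditions 1 and 2. Let $\mathcal W(q)$ contain those with $\psi(l)\le q^l$ for all $l$.

**Theorem 2.** *For every sufficiently large fixed $A$, uniformly in $n\ge2$ and $\eta,q\in(0,1/2]$,*
$$\inf_{W\in\mathcal W(q)}\ \inf_{\widehat\beta}\ \sup_{\mathcal P(W,\eta)}E\|\widehat\beta-\beta\|^2\asymp r_n(\eta,q^2).$$

**Remark.** The two phase transitions occur at
$$\eta\asymp n^{-\frac{2\tau+a-1}{2(2\tau+a)}}\qquad\text{and}\qquad\eta\asymp(nq^2)^{-\frac{2\tau+a-1}{2(2\tau+a+1)}}.$$
Below the first, contamination does not affect the rate. Between them it slows the rate, but an estimator that ignores it remains optimal. Above the second, the full extra degree is paid and the effective sample size is $nq^2$. For fixed $q$, the full price can thus be incurred by noise that vanishes polynomially in $n$.

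## 4 A fixed predictor process

The best process in Theorem 2 may depend on $n$, and the estimator may use its law. We now fix the process and examine AGMM, which does not use that law. A rate $w_n$ is *attained* over a class if $\|\widehat\beta-\beta\|^2=O_P(w_n)$ uniformly over the class.

**Theorem 3.** *Let $C=\sum_jj^{-a}\varphi_j\otimes\varphi_j$ with $a>1$. Suppose the standardized scores satisfy (6), where $1>\rho_1\ge\rho_2\ge\cdots$ and $\rho_j^2\gtrsim j^{-\nu}$ for some $\nu\ge0$. Put $\alpha=2a+\nu$. If $\tau\ge\alpha+1/2$ and $M^{2\alpha}\le n$, then*
$$\|\widehat\beta_{\rm AGMM}-\beta\|^2=O_P\Big(M^{1-2\tau}+\frac{M^{a+1}}{n\rho_M^2}\Big)$$
*uniformly over $\mathcal P(W,\eta)$, and over $\mathcal G(W,\eta)$ if $W$ is Gaussian. If the scores take values $\pm1$, the bound is also uniform over the models with $\sum_l\phi_{W,Y}^{1/2}(l)\le A$.*

For these processes $K$ has eigenfunctions $\varphi_j$ and eigenvalues $\theta_j=\lambda_j^2\sum_{k\le L}\rho_j^{2k}$. Hence
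$$\theta_j-\theta_{j+1}\ge(\lambda_j^2-\lambda_{j+1}^2)\rho_j^2\gtrsim j^{-\alpha-1}.\tag{7}$$
This is the eigengap condition of CGQ, and $\tau\ge\alpha+1/2$ is their smoothness requirement.

**Theorem 4.** *Fix $a>1$ and $\eta\in(0,1/2]$.*

*(i) Let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing and slowly varying. There is a $W\in\mathcal W$ for which the rate*
$$\{\ell(n)/n\}^{(2\tau-1)/(2\tau+a+1)}$$
*can be attained over $\mathcal P(W,\eta)$ for every $A$ if and only if*
$$\int_1^\infty\frac{dx}{x\ell(x)}<\infty.$$
*If the integral is finite and $\tau>2a+3/2$, AGMM attains this rate for a process of the form (5).*

*(ii) Let $\tau\ge2a+1/2$ and $q\in(0,1)$. There is a bounded process with the same covariance and $\phi(l)\le q^l$ for which AGMM attains $n^{-(2\tau-1)/(2\tau+a)}$ over the models at level $\eta$ with $\sum_l\phi_{W,Y}^{1/2}(l)\le A$.*

**Remark.** No process in $\mathcal W$ permits $\ell(x)=\log(ex)$, whereas $\ell(x)=\log^{1+\epsilon}(ex)$ is possible for every $\epsilon>0$. For $a=2$ and $\tau=6$, the uncontaminated exponent is $11/14$ and the best exponent in $\mathcal W$ is $11/15$. On the processes that we use to attain it, the bound of CGQ gives an exponent below $1/2$.

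CGQ allow any eigengap exponent $\alpha>1$. The same ideas determine which values can occur.

**Proposition 1.** *Condition 1 implies $\sum_j\theta_j^{1/3}<\infty$. A process satisfying Condition 1 and $\theta_j-\theta_{j+1}\gtrsim j^{-\alpha-1}$ for all $j$ exists if and only if $\alpha>3$.*

## Appendix A. Proofs of the main results

Lemmas 1–5 are stated and proved in Appendix B. Under Conditions 1 and 2, $\kappa$ is the constant from Lemma 1. Throughout, $\vartheta=\kappa\eta/2$, and $\|\cdot\|_{\mathcal S}$ is the Hilbert–Schmidt norm. In every model,
$$U_t=Y_t-\langle W_t,\beta\rangle=\varepsilon_t-\langle e_t,\beta\rangle$$
is white noise, uncorrelated with $W_s$ for $s\neq t$. Both $EU_t^2$ and $EY_t^2$ are at most $1+\langle\beta,C\beta\rangle$.

### A.1 Proof of Theorem 1

**Part (i).** Let $M=\lfloor(d-1)/2\rfloor\ge d/4$. On $\operatorname{span}(\varphi_2,\dots,\varphi_d)$ impose the $M$ linear constraints
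$$\langle\delta,C\varphi_1\rangle=0,\qquad S\delta\perp\text{the first }M-1\text{ eigenvectors of }B.\tag{8}$$
The solutions contain an $M$-dimensional space, on which
$$(BS\delta,S\delta)\le\mu_M\|S\delta\|^2\le(D/M)\|S\delta\|^2.$$
Give this space the Euclidean norm $\|S\delta\|$. Let $\Theta$ be the cube $[-\gamma,\gamma]^M$ in orthonormal coordinates, with $\gamma^2=\kappa M/(3nD)$. If $D=0$, use an arbitrarily small positive number in its place.

For large $n$, Lemma 2 applies throughout $\Theta$ and gives $\mathrm{KL}(P_\delta,P_0)\le M$. By Lemma 3, the risk is at least $c_0\kappa M^2/(3nD)$.

**Part (ii).** On $\operatorname{span}(\varphi_2,\dots,\varphi_{3M})$ impose (8), together with orthogonality to the first $M-1$ eigenfunctions of $C$. These are $2M-1$ constraints, so the solutions contain an $M$-dimensional space $V$. On $V$,
$$\|S\delta\|^2\le\lambda_M\|\delta\|^2,\qquad(BS\delta,S\delta)\le\mu_M\lambda_M\|\delta\|^2.$$

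Let $\Theta=\{\delta\in V:|\langle\delta,\varphi_j\rangle|\le\gamma\text{ for all }j\}$, so that $\|\delta\|^2\le3M\gamma^2$ on $\Theta$. Vaaler (1979) proved that every $M$-dimensional central section of a cube of side one has volume at least one. Thus $\operatorname{vol}(\Theta)\ge(2\gamma)^M$. Choose
$$\gamma^2=\min\Big\{(3M)^{-2\tau},\ \frac{\vartheta^2\sigma^2}{3M\lambda_M},\ \frac{\kappa}{9n\lambda_M\mu_M}\Big\}.$$
The first two entries ensure that Lemma 2 applies on $\Theta$. The third gives $\mathrm{KL}(P_\delta,P_0)\le M$. Lemma 3 proves (ii).

**Part (iii).** Apply (ii) with $\mu_M\le D/M$ and
$$M=\big\lceil\max\{\eta^{-2/(2\tau+a-1)},(nD)^{1/(2\tau+a+1)}\}\big\rceil.$$
All three entries of the minimum are then at least a constant times $M^{1-2\tau}$. This gives the second term of $r_n$.

For the first term, take $e=0$, Gaussian errors and $\beta=\delta\in\Theta$, now with
$$M=\lceil n^{1/(2\tau+a)}\rceil,\qquad\gamma^2=\min\{(3M)^{-2\tau},(3n\lambda_M)^{-1}\}.$$
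These models belong to the class, and their divergence from the model with $\beta=0$ is $n\|S\delta\|^2/2\le M$. Lemma 3 applies again. The larger of the two terms is at least $r_n/2$. ∎

### A.2 Proof of Theorem 2

On $\mathcal W(q)$ we have $\sigma=1$, $\rho_*\le1/2$ and $\Psi\le\sum_ll2^{-l/2}$. Also $D\le3q^2$ by (4). Theorem 1(iii) gives the lower bound.

For the upper bound, take a process (5) with nonincreasing $\rho_j$. We use two series estimators, each truncated after $M$ terms.

The first has coefficients
$$\check b_j=\frac1{(n-1)\lambda_j^{1/2}\rho_j}\sum_{t<n}Y_t\xi_{t+1,j}.$$
These are unbiased by (6), and have variance $O\{(n\lambda_j\rho_j^2)^{-1}\}$ by Lemma 5. Hence
$$E\|\check\beta-\beta\|^2\lesssim M^{1-2\tau}+M^{a+1}/(n\rho_M^2).\tag{9}$$
Choose $M=\lceil(nq^2)^{1/(2\tau+a+1)}\rceil$ and $\rho_j=q(18M)^{-1/2}\min(1,M/j)$. Then $\|\rho\|\le q/3$, so $W\in\mathcal W(q)$. If $nq^2\ge1$, (9) is of order $(nq^2)^{-(2\tau-1)/(2\tau+a+1)}$.

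The second estimator, for the same process, has its own truncation level $M$ and coefficients
$$\widetilde b_j=n^{-1}\lambda_j^{-1/2}\sum_{t\le n}Y_t\xi_{tj}.$$
Since $W$ is bounded, (3) gives $E(Y_0^2\xi_{0j}^2)\lesssim1$. The variance is therefore $O\{(n\lambda_j)^{-1}\}$ by Lemma 5.

The bias is $-\lambda_j^{-1}\langle\varphi_j,C_e\beta\rangle$. By (2) and the Cauchy–Schwarz inequality, $|\langle f,C_e\beta\rangle|\le\eta\|Sf\|\|S\beta\|$ for every $f$. It follows that $\sum_j\lambda_j^{-1}\langle\varphi_j,C_e\beta\rangle^2\lesssim\eta^2$, and so
$$E\|\widetilde\beta-\beta\|^2\lesssim M^{1-2\tau}+M^{a+1}/n+\eta^2M^a.$$
With $M=\lfloor\min\{n^{1/(2\tau+a)},\eta^{-2/(2\tau+a-1)}\}\rfloor$, this is of order
$$n^{-\frac{2\tau-1}{2\tau+a}}+\eta^{\frac{2(2\tau-1)}{2\tau+a-1}}.$$
Use the second estimator if $nq^2<1$, and otherwise the one with the smaller bound. ∎

### A.3 Proof of Theorem 3

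Put $\Xi=(N^{-1}\sum_{t\le N}U_tW_{t+k})_{k=1}^L$ and $\Delta=\|\widehat T-T\|$. Then $\widehat c=\widehat T\beta+\Xi$. Uniformly in $i,j$ and $1\le k\le L$,
$$\operatorname{Var}\Big(\frac1N\sum_t\xi_{ti}\xi_{t+k,j}\Big)+\operatorname{Var}\Big(\frac1N\sum_tU_t\xi_{t+k,j}\Big)\lesssim\frac1n.\tag{10}$$
On $\mathcal P$ this is Lemma 5. On $\mathcal G$, Isserlis' formula shows that the summands of the second average are uncorrelated, and that those of the first have lag-$s$ covariance at most $2\rho_1^{2|s|}$ in absolute value. For sign-valued scores, (10) follows because the maximal correlation at lag $l$ is at most $2\phi_{W,Y}^{1/2}(l)$ (Bradley, 2005).

Since $\sum_j\lambda_j<\infty$, (10) gives $\Delta+\|\Xi\|=O_P(n^{-1/2})$. Write $s_j=\theta_j^{1/2}$, $\widehat s_j=\widehat\theta_j^{1/2}$ and $s=s_M/2$. As $s\gtrsim M^{-\alpha/2}\ge n^{-1/4}$, we may work on the event $\Delta\le s$. There Weyl's inequality gives $\widehat s_M\ge s$ and $\widehat s_{M+1}\le3s$.

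Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of the first $M$ right and left singular vectors of $\widehat T$. Put $\Gamma(T)=(T^*T+s^2I)^{-1}T^*$. Since $\widehat\theta_j^{-1}\le2(\widehat\theta_j+s^2)^{-1}$ for $j\le M$,
$$\|\widehat\beta_{\rm AGMM}-\beta\|\le2\|\Gamma(\widehat T)\Xi\|+\|\Pi\beta\|.\tag{11}$$

Consider the first term. The operator $\Gamma(T)$ is an off-diagonal block of the resolvent at $is$ of the self-adjoint operator $\begin{pmatrix}0&T^*\\T&0\end{pmatrix}$. The resolvent identity gives $\|\Gamma(\widehat T)-\Gamma(T)\|\le\Delta/s^2$. Replacing $\widehat T$ by $T$ therefore costs $O_P(M^\alpha/n)=O_P(n^{-1/2})$. As $T\varphi_j=(\lambda_j\rho_j^k\varphi_j)_{k\le L}$, (10) yields
$$E\|\Gamma(T)\Xi\|^2\lesssim\frac1n\sum_j\frac{\theta_j\lambda_j}{(\theta_j+s^2)^2}\lesssim\frac1n\sum_{j\le M}\frac{\lambda_j}{\theta_j}+\frac1{n\theta_M}\sum_{j>M}\lambda_j\lesssim\frac{M^{a+1}}{n\rho_M^2}.$$

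For the second term, let $j\le M/3$ and $v_j=T\varphi_j/s_j$. Then $s_j\ge(M/j)^as_M\ge2\widehat s_{M+1}$. The operator $\Pi'\widehat T=\widehat T\Pi$ has norm $\widehat s_{M+1}$, so
$$s_j\|\Pi\varphi_j\|\le\Delta+\widehat s_{M+1}\|\Pi'v_j\|,\qquad s_j\|\Pi'v_j\|\le\Delta+\widehat s_{M+1}\|\Pi\varphi_j\|.$$
Thus $\|\Pi\varphi_j\|\le2\Delta/s_j$, and
$$\|\Pi\beta\|\lesssim\Delta\sum_jj^{\alpha/2-\tau}+M^{1/2-\tau}.$$
The series converges because $\tau-\alpha/2\ge(\alpha+1)/2>1$. Substitution in (11) completes the proof. ∎

### A.4 Proof of Theorem 4

**Part (i).** Put $p=2\tau+a+1$. Suppose the rate is attained for some $W\in\mathcal W$ and $A\ge A_0$. Since $\eta^2/\lambda_M\ge\eta^2$, Theorem 1(ii) gives a constant $c_1$ such that, for all large $n$ and all $M$,
$$\min\{M^{1-2\tau},M^{a+1}/(n\mu_M)\}\le c_1\{\ell(n)/n\}^{(2\tau-1)/p}.$$
Take $n=\lceil c_2M^p\ell(M^{2p})\rceil$. Slow variation gives $n\le M^{2p}$ for large $M$, and hence $\ell(n)/n\le c_2^{-1}M^{-p}$. For large enough $c_2$, the right side is less than $M^{1-2\tau}$. Therefore
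$$\mu_M\ge M^{p-1}/n\gtrsim\{M\ell(M^{2p})\}^{-1}.$$
The left side is summable by (4). Comparison with an integral, followed by the substitution $x=M^{2p}$, proves necessity.

Conversely, if the integral is finite, use (5) with $\rho_j^2=c_3/\{j\ell(j)\}$ for small $c_3$. Take $M\asymp\{n/\ell(n)\}^{1/p}$. Since $\ell(M)\le\ell(n)$ for large $n$, (9) gives the stated rate. If $\tau>2a+3/2$, Theorem 3 applies with $\nu>1$ sufficiently close to one, and gives the same rate for AGMM.

**Part (ii).** Let the score vector consist of independent uniform signs. At each time, retain the whole vector with probability $q$ and otherwise redraw it. Then $\phi(l)\le q^l$, and (6) holds with $\rho_j=q$. Apply Theorem 3 with $\nu=0$ and $M\asymp n^{1/(2\tau+a)}$. ∎

### A.5 Proof of Proposition 1

We have $K=\sum_{k\le L}T_k^*T_k$, where $T_k=S^*R_kS$. The singular value inequalities for products and sums give
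$$s_{3j-2}(T_k)\le\lambda_js_j(R_k),\qquad\theta_{L(j-1)+1}\le\sum_{k\le L}s_j^2(T_k).$$
By Hölder's inequality and Lemma 1,
$$\sum_js_j(T_k)^{2/3}\le3(\operatorname{tr}C)^{2/3}\|R_k\|_{\mathcal S}^{2/3}<\infty.$$
Hence $\sum_j\theta_j^{1/3}<\infty$. The gap condition implies $\theta_j\gtrsim j^{-\alpha}$, so $\alpha>3$. Conversely, for $\alpha>3$, use (5) with $a=\alpha/3$ and $\rho_j^2$ a small multiple of $j^{-\alpha/3}$, and apply (7). ∎

## Appendix B. Additional technical proofs

### B.1 Lemma 1 and its proof

**Lemma 1.** *Under Condition 1, $\sum_{l\ge1}l^3\psi(l)\le2\Psi^2$ and, for $k\ne0$,*
$$\|R_k\|_{\mathcal S}\le\psi(|k|),\qquad\|R_kg\|_\infty\le\psi(|k|)\|g\|.$$
*If Condition 2 also holds, then $F(\omega)\succeq\kappa I$ for a constant $\kappa\in(0,1]$ depending only on upper bounds for $\Psi$ and $(1-\rho_*)^{-1}$.*

**Proof.** Monotonicity of $\psi$ gives $l^2\psi^{1/2}(l)\le2\Psi$, which proves the first claim. The inequalities defining $\psi$ extend from rectangles to all product-measurable sets. So $(W_0,W_k)$ has a density $1+Q_k$ relative to the product of its marginals, with $|Q_k|\le\psi(|k|)$. The operator $R_k$ has kernel $Q_k$, which gives both norm bounds.

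For the last claim, let $\|g\|=1$ and let $m$ be a positive integer. Put
$$w_t=(1-|t|/m)_+,\qquad Z=\sum_tw_te^{-i\omega t}g(W_t).$$
If centered variables $Z_1,Z_2$ are determined by the two sides of a cut in time, then $E|Z_1+Z_2|^2\ge(1-\rho_*^2)\max_iE|Z_i|^2$. Cutting on each side of $t=0$ gives $E|Z|^2\ge(1-\rho_*^2)^2$.

On the other hand,
$$0\le\sum_tw_t^2-\sum_tw_tw_{t+k}=\tfrac12\sum_t(w_{t+k}-w_t)^2\le k^2/m.$$
Consequently
$$E|Z|^2=\sum_ke^{ik\omega}(R_kg,g)\sum_tw_tw_{t+k}\le(F(\omega)g,g)\sum_tw_t^2+4\Psi^2/m.$$
Take $m>8\Psi^2/(1-\rho_*^2)^2$. Since $\sum_tw_t^2\le m$, the claim holds with $\kappa=(1-\rho_*^2)^2/(2m)$. ∎

### B.2 Lemma 2 and its proof

**Lemma 2.** *Suppose that Conditions 1 and 2 hold, or that Condition 3 holds. Let $\delta$ be such that $\varphi_1+\delta$ satisfies the slope bounds in (2), and*
$$\langle\delta,C\varphi_1\rangle=0,\qquad\|S\delta\|\le\vartheta\sigma.$$
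*There is a model with slope $\varphi_1+\delta$ and rank-one $C_e$ that belongs, respectively, to $\mathcal P(W,\eta)$ for $A\ge A_0$ or to $\mathcal G(W,\eta)$. The laws $P_\delta$ of the observations satisfy*
$$\mathrm{KL}(P_\delta,P_0)\le3n\kappa^{-1}(BS\delta,S\delta).$$

**Proof.** Integrals below are taken with respect to $d\omega/(2\pi)$ on $[-\pi,\pi]$. Since $F$ is bounded, every $G(\omega)=\sum_kg_ke^{ik\omega}$ with real, square-summable coefficients in $\mathcal H$ defines a stationary process $G_t=\sum_kg_k(W_{t+k})$. It satisfies
$$EG_t^2=\int(FG,G),\qquad E\{G_tf(W_s)\}=((FG)_{s-t},f)\tag{12}$$
for real $f\in\mathcal H$, where $(FG)_k$ is the $k$th Fourier coefficient. These identities follow by expansion for finite sums, and then by continuity.

*Step 1: construction.* Put
$$\beta=\varphi_1+\delta,\qquad w=\vartheta\varphi_1+\delta,\qquad x=Sw,\qquad h=S\delta,\qquad v=\langle\beta,Cw\rangle.$$
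Then $v=\vartheta\sigma^2+\|h\|^2$ and $\|x\|^2=\vartheta^2\sigma^2+\|h\|^2\le2\vartheta^2\sigma^2$. Define
$$G=F^{-1}x,\qquad m(\omega)=\{v-(F(\omega)^{-1}x,x)\}^{1/2}.$$
Since $\vartheta\le\kappa/4$,
$$\vartheta\sigma^2/2\le m^2\le2\vartheta\sigma^2.\tag{13}$$
As $F(-\omega)=\overline{F(\omega)}$, the Fourier coefficients $g_k$ of $G$ and $m_k$ of $m$ are real.

Let $(\chi_t)$ and $(\varepsilon_t)$ be centered i.i.d. sequences with variance one, independent of each other and of $W$. Under Condition 3 take both Gaussian. Otherwise take $\chi_t$ to be uniform signs and $\varepsilon_t$ logistic. Set
$$\zeta_t=G_t+\sum_km_k\chi_{t+k},\qquad e_t=v^{-1}\zeta_t\,Cw,\qquad X_t=W_t-e_t.$$

Because $FG=x$ is constant, (12) gives $E(\zeta_tW_s)=Cw\,I(s=t)$. It also shows that $(G_t)$ has spectral density $(F^{-1}x,x)$. Hence $\zeta$ has constant spectral density $v$, and is white noise with variance $v$. It follows that $E(\zeta_tX_s)=0$ for all $s,t$. Moreover,
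$$\langle f,C_ef\rangle=(Sf,x)^2/v\le2\vartheta\langle f,Cf\rangle\le\eta\langle f,Cf\rangle.$$
We have thus defined a model at level $\eta$, which is jointly Gaussian under Condition 3.

Since $\langle e_t,\beta\rangle=\zeta_t$, its response is
$$Y_t=(1-\vartheta)\langle W_t,\varphi_1\rangle+\sum_k\{y_k(W_{t+k})-m_k\chi_{t+k}\}+\varepsilon_t,\tag{14}$$
where $y_k$ are the Fourier coefficients of $(I-F^{-1})x=(F-I)G$.

*Step 2: divergence.* Compare (14) with its version for $\delta=0$, using the same $W$ and $\chi$. The filters applied to $W$ differ by $F^{-1}(F-I)h$. By (12) and Parseval's identity, their outputs differ in mean square by
$$\int\big((F-I)h,F^{-1}(F-I)h\big)\le\kappa^{-1}(Bh,h).$$

Next,
$$m^2=\vartheta(1-\vartheta)\sigma^2+((I-F^{-1})x,x),\qquad x=\vartheta S\varphi_1+h.$$
If $\bar m$ denotes $m$ for $\delta=0$, then $|m^2-\bar m^2|\le3\vartheta\sigma\kappa^{-1}\|(F-I)h\|$. By (13),
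$$\int(m-\bar m)^2\le\tfrac92\vartheta\kappa^{-2}(Bh,h)\le\tfrac98\kappa^{-1}(Bh,h).$$

Thus the two conditional means of $Y_t$ given $(W,\chi)$ differ in mean square by at most $3\kappa^{-1}(Bh,h)$. For either error law, the negative log-density has second derivative at most 2, so a shift by $u$ has divergence at most $u^2$. Given $(W,\chi)$, the responses are independent. Summing over $t$ and applying the data-processing inequality proves the divergence bound.

*Step 3: verification of (3) under Conditions 1 and 2.* Constants in this step depend only on $\Psi,\kappa,\sigma$. By Lemma 1, $F$ and $F^{-1}$ have three bounded continuous derivatives. By (13) and $\|x\|^2\le2\vartheta^2\sigma^2$, the same holds for $G$ and $m$, uniformly in $\delta$ and $\eta$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\sum_k(1+k^2)(\|g_k\|+|m_k|)\lesssim1.$$
Lemma 1 also gives $\|y_k\|_\infty\le\sum_{l\ne0}\psi(|l|)\|g_{k-l}\|$. Therefore $c_k=\|y_k\|_\infty+|m_k|$ satisfies $\sum_k(1+k^2)c_k\lesssim1$. The moment bound in (3) now follows from (14).

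Fix $l\ge1$ and put $p=\lfloor l/3\rfloor$. In (14), delete the terms with $t+k>p$ when $t\le0$, and the terms with $t+k<l-p$ when $t\ge l$. The sum of the absolute changes in all these responses is at most
$$\Delta_p=\sum_{|k|>p}|k|c_k.$$
The logistic log-density is Lipschitz with constant less than 2. Conditionally on $(W,\chi)$, the deletion therefore changes every finite-dimensional density by a factor between $e^{-2\Delta_p}$ and $e^{2\Delta_p}$. By a monotone class argument, the same bounds apply to all event probabilities.

After deletion, the two groups of observations depend on $(W_t,\chi_t,\varepsilon_t)$ only through $t\le p$ and $t\ge l-p$, respectively. This sequence has the same ψ-coefficients as $W$, by Fubini's theorem. Applying the comparison to $E_1$, $E_2$ and $E_1\cap E_2$ yields
$$\psi_{W,Y}(l)\le e^{6\Delta_p}\{1+\psi(\lceil l/3\rceil)\}-1.$$
Since $\sum_{p\ge0}\Delta_p=\sum_kk^2c_k\lesssim1$, these coefficients have a bounded sum. ∎

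### B.3 Lemma 3 and its proof

The following is a form of Shannon's lower bound.

**Lemma 3.** *Let $\Theta\subset\mathbb R^M$ be compact and convex, with volume at least $(2\gamma)^M$. Suppose that $|\delta|^2\le3M\gamma^2$ and $\mathrm{KL}(P_\delta,P_0)\le M$ on $\Theta$. Put $c_0=2/(\pi e^3)$. If $\delta$ is uniform on $\Theta$, every estimator satisfies*
$$E|\widehat\delta-\delta|^2\ge c_0M\gamma^2,\qquad P\{|\widehat\delta-\delta|^2\ge c_0M\gamma^2/2\}\ge c_0/24.$$

**Proof.** Projection onto $\Theta$ does not increase the error, so assume $\widehat\delta\in\Theta$. The mutual information between $\delta$ and the data is at most $M$. Hence the conditional differential entropy of $\delta$ is at least $M\log(2\gamma)-M$. The Gaussian maximum-entropy inequality bounds it above by $(M/2)\log(2\pi e\,E|\widehat\delta-\delta|^2/M)$. This proves the first claim. The second follows because the squared error is at most $12M\gamma^2$. ∎

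### B.4 Lemma 4 and its proof

**Lemma 4.** *The process (5) is well defined. It satisfies (6), $\|W_t\|^2\le3\sum_j\lambda_j$ and $\psi(l)\le(3\|\rho\|)^l$. In particular, it belongs to $\mathcal W$.*

**Proof.** The functions $h_j,u_j$, $j\ge1$, are centered and orthonormal under $\pi$. At most two of the products in $Q(z,z')$ are nonzero, and each contributes at most $\sqrt2\|\rho\|$ in absolute value. Thus $|Q|\le3\|\rho\|\le1/2$. As $Q$ integrates to zero in each variable, $1+Q$ is a transition density that preserves $\pi$.

The $l$-step density is $1+Q^{(l)}$, where the $l$-fold composition $Q^{(l)}$ is bounded by $(3\|\rho\|)^l$. The Markov property gives the bound on $\psi(l)$. Orthonormality gives $E(\xi_{t+1,j}\mid z_t)=\rho_j\xi_{tj}$, and hence (6). Finally,
$$\|W_t\|^2\le\sum_j\lambda_j+\lambda_J/p_J\le3\sum_j\lambda_j.\qquad∎$$

### B.5 Lemma 5 and its proof

**Lemma 5.** *In a model from $\mathcal P(W,\eta)$, let $Z_t=f(W_t,Y_t)\,g(W_{t+k},Y_{t+k})$ with $k\ge0$. Then*
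$$\operatorname{Var}\Big(\frac1N\sum_{t=1}^NZ_t\Big)\le\frac{2k+1+2A}{N}EZ_0^2.$$
*If $k\ge1$, then $EZ_0^2\le(1+A)Ef^2\,Eg^2$.*

**Proof.** For variables $Z,Z'$ separated by $l$ time steps, approximation by simple functions gives $|\operatorname{Cov}(Z,Z')|\le\psi_{W,Y}(l)E|Z|E|Z'|$. Apply this to $Z_0,Z_s$ when $|s|>k$, and use the Cauchy–Schwarz inequality when $|s|\le k$. This gives the variance bound. Applying it to $f^2$ and $g^2$ gives the last claim. ∎

## References

Bathia, N., Yao, Q. and Ziegelmann, F. (2010). Identifying the finite dimensionality of curve time series. *Annals of Statistics*, **38**, 3352–3386.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions. *Probability Surveys*, **2**, 107–144.

Chang, J., Chen, C., Qiao, X. and Yao, Q. (2024). An autocovariance-based learning framework for high-dimensional functional time series. *Journal of Econometrics*, **239**. arXiv:2008.12885.

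Chen, C., Guo, S. and Qiao, X. (2022). Functional linear regression: dependence and error contamination. *Journal of Business and Economic Statistics*, **40**, 444–457. arXiv:1806.05471.

Darolles, S., Fan, Y., Florens, J.-P. and Renault, E. (2011). Nonparametric instrumental regression. *Econometrica*, **79**, 1541–1565.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, **113**, 182–201.

Florens, J.-P. and Van Bellegem, S. (2015). Instrumental variable estimation in functional linear models. *Journal of Econometrics*, **186**, 465–476.

Hall, P. and Horowitz, J. L. (2007). Methodology and convergence rates for functional linear regression. *Annals of Statistics*, **35**, 70–91.

Johannes, J. (2016). Functional linear instrumental regression under second order stationarity. arXiv:1603.01649.

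Lancaster, H. O. (1958). The structure of bivariate distributions. *Annals of Mathematical Statistics*, **29**, 719–736.

Meza, I. and Singh, R. (2025). Canonical correlation regression with noisy data. arXiv:2512.22697.

Reiersøl, O. (1950). Identifiability of a linear relation between variables which are subject to error. *Econometrica*, **18**, 375–389.

Seo, W.-K. (2026). Identification-robust testing in endogenous functional linear regression with weak or irrelevant auxiliary variables. arXiv:2605.29972.

Seong, D. and Seo, W.-K. (2021). Functional instrumental variable regression with an application to estimating the impact of immigration on native wages. arXiv:2110.12722.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics*, **83**, 543–553.
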